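\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp Bounds for the Size of 1NN Prototype Sets\\ for Saddle-Shaped Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nearest-neighbour (1NN) classifier with $m$ prototypes in $\R^d$ has only $dm$ real parameters, yet for $d\ge3$ its decision surface can have of the order of $m^2$ facets. We determine what these facets are worth in approximation. To reach error $\varepsilon$, a curved convex boundary requires of the order of $\varepsilon^{-(d-1)/2}$ prototypes. We prove that $O(\varepsilon^{-3(d-1)/8})$ suffice for every $C^4$ boundary with half of its principal curvatures positive and half negative, and that this exponent is optimal in every odd dimension $d\ge3$. We also find the optimal exponent for every smoothness $2<\alpha\le4$, and give bounds for the other signatures of curvature. The lower bounds apply to every classifier which chooses the largest of $m$ affine scores.
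\end{abstract}

\section{Introduction}

The usefulness of a family of classifiers depends on two things: how many examples are needed to select a good member, and how good the best member is. For 1NN classifiers with $m$ prototypes in $\R^d$, \citet{GK} took up the first question by bounding the VC dimension. Their upper bound was nearly linear in $m$ in the plane, but nearly quadratic for $d\ge3$, where a Voronoi diagram may have of the order of $m^2$ facets. They asked whether this reflects a real change in the classifiers in three dimensions, and whether $m$ prototypes are comparable to a neural network with $\binom m2$ hyperplanes.

The VC dimension turns out to be $O(dm\log m)$ \citep{Anthony}, so the learner is not charged for the quadratic number of facets. It remains to ask whether the learner can profit from them. Their positions are determined by only $dm$ numbers, and one might expect that they can be made to follow a given surface only when that surface is very special.

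We show that superlinearly many facets can be put to use on \emph{every} sufficiently smooth saddle-shaped boundary, and we find the limit of this effect. Suppose that the boundary is of class $C^\alpha$, $2<\alpha\le4$, with $p$ principal curvatures of one sign and $q\le p$ of the other, where $p+q=d-1$. Our main contributions are the following.
\begin{enumerate}
\item Every such boundary can be approximated to within $\varepsilon$ using $O(\varepsilon^{-p/2-q/\alpha})$ prototypes (Proposition~\ref{upper}).
\item Some such boundary requires $\varepsilon^{-q/2-p/\alpha+o(1)}$ prototypes (Proposition~\ref{hard}).
\end{enumerate}
For $p=q$ the exponents coincide (Theorem~\ref{main}). In $\R^3$, for example, a sphere requires about $\varepsilon^{-1}$ prototypes, the hardest $C^4$ saddle about $\varepsilon^{-3/4}$, and the easiest saddle about $\varepsilon^{-1/2}$.

Section~\ref{frame} sets out the framework, and section~\ref{lit} reviews earlier work. The lower bounds are in sections~\ref{low1} and~\ref{low2}, and the upper bounds in section~\ref{up}. We discuss their consequences in section~\ref{disc} and summarise in section~\ref{conc}. The longer proofs are in the appendices.

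\section{1NN classifiers in approximation theory}
\label{frame}

Let $\mathrm{1NN}(d,m)$ be the set of classifiers $\R^d\to\{+1,-1\}$ given by the Euclidean nearest-neighbour rule with $m$ labelled prototypes, placed anywhere. We call the labels $+1$ and $-1$ \emph{black} and \emph{white}.

A \emph{linear machine} of size $m$ consists of $m$ distinct labelled affine functions, and gives each point the label of the function which is largest there. The \emph{cell} of a function is the convex set on which it is largest. A 1NN classifier is a linear machine, with the function $y\mapsto2b\cdot y-|b|^2$ for the prototype $b$. So are its variants with additive weights or a common Mahalanobis metric.

Put $n=d-1$ and $\Omega=[-1,1]^d$, and fix $2<\alpha\le4$. A function is $C^\alpha$ if its derivatives of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Let $\phi$ be a $C^\alpha$ function on a neighbourhood of $\Omega$, whose zero set $S$ meets the interior of $\Omega$. We call $S$ a \emph{$C^\alpha$ boundary of signature $(p,q)$}, where $p\ge q$ and $p+q=n$, if at each point of $S\cap\Omega$ we have $\nabla\phi\ne0$ and the principal curvatures are non-zero, with $p$ of one sign and $q$ of the other.

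The correct label of $y$ is the sign of $\phi(y)$. The \emph{error} of a classifier is the volume of the part of $\Omega$ which it labels wrongly. We study
\[
N(S,\varepsilon)=\min\{m:\text{ some member of }\mathrm{1NN}(d,m)\text{ has error at most }\varepsilon\}
\]
as $\varepsilon\to0$ with $S$ fixed. The symbols $\lesssim$ and $\asymp$ hide constant factors. Points are written $y=(x,z)$, with $x=(u,v)\in\R^p\times\R^q$, and we put
\[
Q(x)=|u|^2-|v|^2 .
\]

\section{Related Work}
\label{lit}

\citet{Dudley} showed that a convex body can be approximated to within $\varepsilon$ by a polytope with $O(\varepsilon^{-n/2})$ facets. The reflection construction of \citet{GK} turns such a polytope into a prototype set of essentially the same size. For non-convex surfaces one can place sites on both sides of the surface, as in Voronoi meshing \citep{Abdelkader}. \citet{Salzberg} studied how many well-chosen prototypes are needed to represent geometric concepts.

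Negative curvature gives no improvement in order if the cost is the number of triangles. A quadratic saddle in $\R^3$ requires of the order of $1/\varepsilon$ of them, as a sphere does; see \citet{Atariah}, who also discuss a mistaken claim of Fejes T\'oth to the contrary. The saving below arises because one prototype takes part in many facets. That Voronoi diagrams can have quadratically many facets is classical \citep{Klee}, and Remark~\ref{quadric} is a version of the familiar example of sites on two skew lines.

Approximation through differences of convex functions is studied by \citet{Balazs} and \citet{Pirani}, among others. Our upper bound uses such a difference locally. Lower bounds for that model would not suffice here, because the intersection of a Voronoi cell with a curved surface need not have a convex, or even connected, projection.

Three ingredients of our lower bound are standard. These are families of boundaries built from independent bumps \citep{KT}, the counting of sign patterns to bound approximation error \citep{Warren}, and sparsification by random sampling in the manner of Maurey \citep{Pisier}. We know of no earlier determination of the exponent in Theorem~\ref{main}, even for $d=3$.

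\section{Lower bound -- every boundary}
\label{low1}

A convex cell which stays close to a surface without crossing it must be thin in the directions in which the surface bends away from it. This gives a bound for each individual boundary.

\begin{proposition}
\label{every}
Every boundary $S$ of signature $(p,q)$ has $N(S,\varepsilon)\gtrsim\varepsilon^{-p/2}$. The same bound holds for linear machines.
\end{proposition}
\begin{proof}
See appendix~\ref{appA}.
\end{proof}

\begin{remark}
\label{quadric}
The quadric $z=Q(x)$ attains this bound. Place black prototypes at $(0,v,\frac14)$ and white prototypes at $(u,0,-\frac14)$, where $u$ and $v$ run through grids of mesh $\sqrt\varepsilon$ in $[-1,1]^p$ and $[-1,1]^q$. On $\Omega$, the squared distance to the white set minus the squared distance to the black set is $z-Q(x)+O(\varepsilon)$.
\end{remark}

\section{Lower bound -- the hardest boundaries}
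\label{low2}

\begin{proposition}
\label{hard}
For $p\ge q\ge1$ and $2<\alpha\le4$ there is a $C^\alpha$ boundary $S$ of signature $(p,q)$ such that
\[
N(S,\varepsilon)\ge\varepsilon^{-q/2-p/\alpha+o(1)}\qquad\text{as }\varepsilon\to0 .
\]
The same bound holds for linear machines.
\end{proposition}
\begin{proof}
See appendix~\ref{appB}.
\end{proof}

We outline the argument. Add to the quadric about $\delta^{-n}$ independent bumps, of width $\delta\approx\varepsilon^{1/\alpha}$ and height about $\varepsilon$. An accurate classifier must record which bumps are present. Counting its parameters gives only the exponent $n/\alpha$.

To go further, we show that a small random subset of the prototypes already records much of this information. Over each bump, many black cells cross many white cells, and a single crossing pair reveals whether the bump is there. It is enough to keep a fraction of about $(\sqrt\varepsilon/\delta)^q$ of the prototypes.

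The difficulty is to tell which of the retained pairs really cross, since the shape of a cell depends on the prototypes that were discarded. We show that, after suitable deletions, most cells in the diagram of either colour alone continue some distance through the boundary. They can then be replaced by inscribed polytopes with few vertices, which are cheap to describe.

\section{Upper bounds}
\label{up}

\begin{proposition}
\label{upper}
Let $S$ be a $C^\alpha$ boundary of signature $(p,q)$, $2<\alpha\le4$. There is a set of $O(\varepsilon^{-p/2-q/\alpha})$ prototypes which correctly labels every point of $\Omega$ at distance more than $\varepsilon$ from $S$. In particular,
\[
N(S,\varepsilon)\lesssim\varepsilon^{-p/2-q/\alpha}.
\]
\end{proposition}
\begin{proof}
See appendix~\ref{appC}.
\end{proof}

The construction puts a bent copy of the arrangement in Remark~\ref{quadric} on each patch of diameter $\varepsilon^{1/\alpha}$. Every cubic monomial in $(u,v)$ has degree at most one in $u$ or in $v$, and this allows the bending to absorb the whole cubic Taylor term.

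The two propositions together give our main result.

\begin{theorem}
\label{main}
Let $d\ge3$ be odd and $2<\alpha\le4$. Among $C^\alpha$ boundaries $S$ with $p=q=(d-1)/2$,
\[
\max_S\ \limsup_{\varepsilon\to0}\frac{\log N(S,\varepsilon)}{\log(1/\varepsilon)}
=(d-1)\left(\frac14+\frac1{2\alpha}\right).
\]
For $\alpha=4$ this is $3(d-1)/8$. The value is the same for linear machines.
\end{theorem}

\section{Discussion of asymptotic behaviour}
\label{disc}

In the plane the only signature is $(1,0)$, and $N(S,\varepsilon)\asymp\varepsilon^{-1/2}$, as for polygons. Signatures with $q\ge1$ first occur for $d=3$, and for all of them the exponent is strictly less than $(d-1)/2$. In this sense 1NN classifiers do change in three dimensions.

We can also compare prototypes with networks when $d=3$. Consider any classifier which depends only on the signs of $k$ affine functions, such as a network with $k$ threshold units in its first layer. Write a small piece of $S$ as a graph $z=h(x)$ over a disc on which $\nabla h$ is bi-Lipschitz. For affine $\ell$, the set where $|\nabla(h-\ell)|\le2r$ has diameter $O(r)$. Hence each dyadic range of this gradient contributes area $O(\tau)$ to the set $\{|h-\ell|\le\tau\}$, whose total area is $O(\tau\log(1/\tau))$. Wherever no plane comes within vertical distance $\tau$ of $S$, the classifier errs on a vertical segment of length $\tau$. Error $\varepsilon$ therefore requires
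\[
k\gtrsim\frac1{\varepsilon\log(1/\varepsilon)} .
\]
So on every $C^4$ saddle, at least about $m^{4/3}/\log m$ freely placed hyperplanes are needed to match the accuracy of $m$ prototypes. On the quadric of Remark~\ref{quadric} the figure is $m^2/\log m$.

Finally, suppose that examples are drawn from a bounded density on $\Omega$ and labelled by $S$. The VC dimension bound of \citet{Anthony} and the relative deviation inequalities \citep{Vapnik} show that minimising training error over $\mathrm{1NN}(d,m)$, with $m$ as in Proposition~\ref{upper}, gives error $O(\varepsilon)$ with high probability from $\varepsilon^{-1-p/2-q/\alpha}$ examples, up to logarithmic factors. For $C^4$ saddles in $\R^3$ this is $\varepsilon^{-7/4}$, where one prototype per facet would give the bound $\varepsilon^{-2}$.

\section{Conclusions}
\label{conc}

\begin{table}[ht]
\centering
\caption{Exponents of $1/\varepsilon$ in the number of prototypes, for $C^\alpha$ boundaries of signature $(p,q)$.}
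\label{tab}
\begin{tabular}{llcc}
Type of bound&Applies to&Exponent&$p=q$, $\alpha=4$\\
\hline
Lower&every boundary&$p/2$&$(d-1)/4$\\
Upper&the quadric $z=Q(x)$&$p/2$&$(d-1)/4$\\
Lower&some boundary&$q/2+p/\alpha$&$3(d-1)/8$\\
Upper&every boundary&$p/2+q/\alpha$&$3(d-1)/8$
\end{tabular}
\end{table}

Table~\ref{tab} summarises the bounds. The best-case exponent is determined for every signature, and the worst-case exponent for $q=0$ and for $p=q$. In these cases, weighting the prototypes or learning a common Mahalanobis metric cannot improve it.

We have not determined the worst case for $p>q\ge1$. The gap in the exponent is at most $(p-q)(1/2-1/\alpha)$, which is at most $1/4$ for the most nearly balanced signature in even dimension. We also leave open the size of the factor $\varepsilon^{o(1)}$, and how much is gained from more than four derivatives.

\appendix

\section{Proof of Proposition \ref{every}}
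\label{appA}

Near an interior point of $\Omega$, choose orthonormal coordinates in which $S$ is a graph $z=h(u,v)$ over a small box, with $h$ uniformly convex in $u$. We may suppose that the lower side is white. Consider the layer $-\tau<z-h<0$, and fix $v$.

If a white cell meets this slice of the layer, choose a point $y_0$ of the intersection. Let $y$ be another, with $|u-u_0|\ge C\sqrt\tau$ for a large constant $C$. By uniform convexity the midpoint $(y+y_0)/2$ is above the graph. It belongs to the cell, so it is misclassified. The cell therefore covers at most $O(\tau^{1+p/2})$ of the slice of the layer, plus $2^{p+1}$ times the measure of its own errors in the slice.

Points of the layer outside the white cells are also errors. Summing over cells and integrating over $v$ gives $\tau\lesssim m\tau^{1+p/2}+\varepsilon$. Take $\tau$ to be a large constant multiple of $\varepsilon$. \qed

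\section{Proof of Proposition \ref{hard}}
\label{appB}

Throughout, $q\ge1$, the number $a>0$ is small, and $L=\log(1/a)$. We work in the box $\Pi=[0,1/n]^n\times[-1,1]$ and put $\psi(x,z)=z-Q(x)$. We first prove four geometrical lemmas, then treat a single scale $a$, and finally combine the scales.

\subsection*{Geometrical preliminaries}

Let
\[
\Gamma=\{X_0\,(1,y):1\le X_0\le2,\ y\in\Pi\}\subset\R^{n+2}.
\]
We identify a subset of $\Pi$ with the set of points of $\Gamma$ which represent it. This preserves convexity, multiplies volumes by a constant, and turns affine functions into linear ones. The function
\[
\Psi(X)=X_0^2\,\psi(y)=X_0X_d-Q(X_1,\dots,X_n)
\]
is a quadratic form with $q+1$ positive and $p+1$ negative squares. We call $\Psi(X)$ the \emph{level} of $X$.

Using $\Psi$ as a coordinate in place of $X_d$, write $\vol(D)=\int A_s(D)\,ds$ for $D\subset\Gamma$, where $A_s$ is a smooth measure on $\{\Psi=s\}$. Hyperplanes are $A_s$-null, so ties between cells may be ignored. Since $|Q|\le\frac12$ on the base of $\Pi$,
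\begin{equation}
\label{conserve}
A_s(\Gamma)\text{ takes the same value for all }|s|\le\tfrac12 .
\end{equation}

Let $C\subset\Pi$ be closed and convex, let $t\ge a$, and let $H$ be the convex hull of $C\cap\{|\psi|\le t\}$ in $\R^d$. If $H$ has empty interior, we call $C$ \emph{degenerate at scale $t$}. Otherwise let $Z$ be the convex hull of the points $\pm2(1,y)$, $y\in H$. By the theorem of \citet{John} there is an ellipsoid $E$, centred at the origin, with
\[
(n+2)^{-1/2}E\subset Z\subset E .
\]
We call $E$ the \emph{ellipsoid of $C$ at scale $t$}. It contains every point of $\Gamma$ which represents a point of $C$ and has $|\Psi|\le t$.

Simultaneous diagonalisation gives linear coordinates $(\xi,\eta)\in\R^{q+1}\times\R^{p+1}$ in which
\[
\Psi=|\xi|^2-|\eta|^2,\qquad E=\Big\{\sum_j\xi_j^2/\lambda_j+\sum_j\eta_j^2/\mu_j\le1\Big\},
\]
with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\mu_1\ge\mu_2\ge\dots>0$. The absolute value of the Jacobian is fixed by the determinant of $\Psi$, so it does not depend on $C$. Put
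\[
w=\prod_{j\ge2}\sqrt{\lambda_j}\ \prod_{j\ge2}\sqrt{\mu_j}.
\]
Informally, $\sqrt{\mu_2}$ and $\sqrt{\lambda_2}$ are the extents of $C$ in the directions in which the quadric bends up and down, and $w$ is the area that $C$ occupies on it.

\begin{lemma}
\label{pack}
(a) We have $\lambda_1,\mu_1\lesssim1$. Enlarging $C$ and $t$ decreases neither $\lambda_2$ nor $\mu_2$ by more than a factor $n+2$.

(b) Suppose that convex sets with disjoint interiors all have $\max(\lambda_1,\mu_1)\ge C_0t$ at scale $t$, where $C_0$ is a large constant. Then the sum of their values of $w$ is $O(L)$.
\end{lemma}

\begin{proof}
(a) The set $Z$ lies in a fixed ball, so $|\Psi|\lesssim1$ on $E$. If $Z\subset Z'$ then $E\subset\sqrt{n+2}\,E'$, and the second claim follows from the min--max characterisation of eigenvalues.

(b) The set $Z$ is the convex hull of points with $|\Psi|\le4t$. One of them has $\xi_1^2\ge\lambda_1/(n+2)$, so $\lambda_1/(n+2)\le\mu_1+4t$. The same holds with $\lambda_1$ and $\mu_1$ exchanged. Hence both are comparable to $T=\max(\lambda_1,\mu_1)$.

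Each section of $Z$ with $X_0$ fixed lies in a translate of $2(H-H)$, and $\vol(H-H)\le\binom{2d}{d}\vol(H)$ \citep{RS}. Therefore
\[
w\asymp\vol(E)/\sqrt{\lambda_1\mu_1}\lesssim\vol(H)/T .
\]
Now $H$ lies in $\Pi\cap\{|\psi|\le T\}$, which has volume $O(T)$. The sets whose $T$ is in one dyadic range thus contribute $O(1)$, and there are $O(L)$ ranges.
\end{proof}

The next lemma says that if $\mu_2$ is large, a convex set loses little area as the level rises.

\begin{lemma}
\label{oneway}
Let $E$ be one of these ellipsoids, at any scale. Let $D\subset E\cap\Gamma$ be closed and convex, and let $t\ge a$. There is $e\lesssim Lw\sqrt{t/\mu_2}$ such that:
\begin{enumerate}
\item[(a)] $A_s(D)\le A_{s'}(D)+e$ whenever $-t\le s\le s'\le t$;
\item[(b)] for every convex $P\subset D$ and $|s|\le t/2$,
\[
A_{-t}(D)\le A_s(P)+\frac2t\vol\big((D\setminus P)\cap\{|\Psi|\le t\}\big)+e .
\]
\end{enumerate}
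The same statements hold with the order of levels reversed and $\lambda_2$ in place of $\mu_2$.
\end{lemma}

\begin{proof}
Take polar coordinates $(r,\theta)$ in the $(\eta_1,\eta_2)$-plane. A \emph{ray} is a half-line on which $\theta$, $\xi$ and $\eta_3,\dots,\eta_{p+1}$ are fixed. On a ray, $\Psi=c-r^2$, where $c=|\xi|^2-\sum_{j\ge3}\eta_j^2$. Since $r\,dr=-d\Psi/2$, the quantity $A_s(D)$ is the measure of the set of rays whose point at level $s$ is in $D$. Here rays are measured by a constant multiple of $d\theta\,d\xi\,d\eta_3\cdots d\eta_{p+1}$.

A ray which meets $D$ does so in a segment. Call it \emph{cut} if the highest level on that segment is in $[-t,t]$, and let $e$ be the measure of the cut rays.

Fix all the coordinates except $r$ and $\theta$. We claim that the cut angles have measure $O(\sqrt{t/(|c|+t)})$. There are none if $c<-t$, and the claim is trivial if $-t\le c\le2t$. Let $c>2t$. If the point $r=0$ is in $D$, no ray is cut. Otherwise the rays meeting $D$ lie within an angle less than $\pi$.

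Suppose that three cut rays have consecutive angular gaps at least $\omega$. The innermost points of $D$ on the outer two have radius at most $\sqrt{c+t}$. The chord joining them lies in $D$, and crosses the middle ray at radius at most $\sqrt{c+t}\cos\omega$. Since the middle ray is cut, this radius is at least $\sqrt{c-t}$. Thus $\omega\lesssim\sqrt{t/c}$, which proves the claim.

As a function of $\xi_1$ we have $c=\xi_1^2+c'$, and
\[
\int_{|\xi_1|\lesssim1}\frac{d\xi_1}{\sqrt{|\xi_1^2+c'|+t}}\lesssim L
\]
uniformly in $c'$. The remaining coordinates range over a box of volume $O(w/\sqrt{\mu_2})$. This gives the bound on $e$.

An uncut ray which is in $D$ at level $s\ge-t$ is in $D$ at all levels from $s$ to $t$. This proves (a). For (b), consider an uncut ray which is in $D$ at level $-t$ but not in $P$ at level $s$. By convexity, $P$ misses either all of the ray above $s$ or all of it below $s$. The ray therefore lies in $(D\setminus P)\cap\{|\Psi|\le t\}$ for an interval of levels of length at least $t/2$. Integrating over these rays gives (b). The reversed statements follow on replacing $\Psi$ by $-\Psi$.
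\end{proof}

\begin{lemma}
\label{boxes}
Let $t\ge a$ and $\lambda_2,\mu_2,t\le T$. Then $E\cap\{|\Psi|\le t\}$ has volume $O(LwT)$. For $0<\tau<1$, every closed convex $D\subset E$ contains a polytope $P$ with $O(L\tau^{-n-2})$ vertices such that
\[
\vol\big((D\setminus P)\cap\{|\Psi|\le t\}\big)\lesssim\tau LwT .
\]
\end{lemma}

\begin{proof}
Put $U=\xi_1+\eta_1$ and $V=\xi_1-\eta_1$. On $E\cap\{|\Psi|\le t\}$ we have $|UV|\le2T$ and $|U|,|V|\lesssim1$. This planar region is covered by $O(L)$ rectangles of area $O(T)$. So $E\cap\{|\Psi|\le t\}$ is covered by $O(L)$ boxes, each of volume $O(wT)$.

Rescale each box to a unit cube and choose a $\tau$-net of the part of $D$ in it. The convex hull of this net is within Hausdorff distance $\tau$ of that part, so it omits at most a fraction $O(\tau)$ of the box. Let $P$ be the convex hull of all the nets.
\end{proof}

The \emph{shadow} of a set is the set of those $x$ for which it contains a point $X_0(1,x,z)\in\Gamma$ with $|\Psi|\le a$.

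\begin{lemma}
\label{thin}
Let $a\le b\le\delta^2$. Suppose that $E$ has $\lambda_2\le b$ and that $E'$ has $\mu_2\le b$. Then the shadow of either ellipsoid meets any cube of side $\delta$ in measure $O(L\delta^pb^{q/2})$, and the shadow of $E\cap E'$ has measure $O(L^2b^{n/2})$.
\end{lemma}

\begin{proof}
On $E\cap\{|\Psi|\le a\}$ we have $\sum_{j\ge2}\xi_j^2\le b$ and $|\eta|\le M$, where $M=\sqrt{\xi_1^2+2b}$. Divide this set into $O(L)$ parts according to the sign of $\xi_1$ and the dyadic range of $M$. Since $M-|\xi_1|\le2b/M$, two points $X,X'$ of the same part satisfy
\[
MM'-\xi_1\xi_1'\le2b\,(M/M'+M'/M)\le5b .
\]
Hence the bilinear form $B$ of $\Psi$ has $B(X,X')\ge-6b$. For points of $\Gamma$,
\[
2B(X,X')=X_0X_0'\big(\psi(y)+\psi(y')+Q(x-x')\big),
\]
so $Q(x-x')\ge-14b$. The shadow of each part therefore has diameter $O(\sqrt b)$ when $u$ is fixed. This gives the bound for $E$.

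In the same way $E'$ gives $O(L)$ parts on which $Q(x-x')\le14b$. This yields the bound $O(L\delta^qb^{p/2})$, which is at least as strong because $p\ge q$ and $b\le\delta^2$.

On the intersection of a part of each kind, $|Q(x-x')|\le14b$. For any $n+1$ points of its shadow, the Gram matrix of their $n$ edge vectors with respect to $Q$ has entries $O(b)$, by polarisation. They therefore span a simplex of volume $O(b^{n/2})$. Taking a simplex of nearly largest volume shows that the whole shadow lies in a parallelepiped of volume $O(b^{n/2})$.
\end{proof}

\subsection*{One scale}

Put $\delta=1/(n\lceil a^{-1/\alpha}L^{-3}\rceil)$ and divide $[0,1/n]^n$ into $J\asymp\delta^{-n}$ cubes of side $\delta$. The \emph{core} of a cube is the concentric cube of half the side. Let $\chi_k$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported inside the $k$th cube and equal to $1$ on its core. For $\sigma\in\{\pm1\}^J$ put
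\[
f_\sigma=a\sum_{k:\,\sigma_k=-1}\chi_k,\qquad\text{so that}\qquad\|f_\sigma\|_{C^\alpha}\lesssim a\delta^{-\alpha}\lesssim L^{-6}.
\]
Points above the graph of $Q+f_\sigma$ are black, and points below it are white.

\begin{lemma}
\label{scale}
Fix $\gamma<q/2+p/\alpha$. Call $\sigma$ \emph{easy} if some linear machine of size $m\le a^{-\gamma}$ misclassifies volume at most $a/L$ in $\Pi$. The proportion of easy $\sigma$ tends to zero as $a\to0$.
\end{lemma}

\begin{proof}
Let $\beta>0$ be sufficiently small in terms of $n$, $\alpha$ and $\gamma$. Put
\[
K=a^{-\beta},\qquad t_r=8aK^r\quad(r=0,1,\dots).
\]
All limits are taken as $a\to0$ with $\beta$ fixed.

Points at levels above $4a$ are black, and points at negative levels are white. Let $\mathcal T_k\subset\Gamma$ consist of the points with $x$ in the $k$th core and $0<\Psi<a$. Their correct label is $\sigma_k$. The union $\mathcal T$ of these sets has volume $\asymp a$. Let $\nu$ be the uniform probability measure on $\mathcal T$, so that $\nu(\mathcal T_k)=1/J$.

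Fix an easy $\sigma$ and a machine for it, with functions $\ell_i$. Steps 1 to 3 are written for black. They are also carried out for white, with $\lambda$ and $\mu$ exchanged and the order of levels reversed.

\medskip\noindent\emph{Step 1: deleting some functions.}
For each black $i$, take its cell in the diagram of the black functions alone, and the ellipsoid $E$ of that cell at scale $t_0$. Delete $i$ if this cell is degenerate or has $\mu_2<t_1$. We claim that the cells of the deleted functions in the full machine occupy volume $o(a)$ in $\{|\Psi|\le t_0\}$.

Degenerate cells occupy no volume there. By Lemma~\ref{boxes}, the deleted cells with $\lambda_2<t_1$ occupy $O(mLt_1^{1+n/2})$. This is $o(a)$, because $\gamma<n/2$ and $\beta$ is small.

For a deleted cell with $\lambda_2\ge t_1$, apply the reversed Lemma~\ref{oneway}(a), with $t=t_0$, to the intersection of $E$ with the cell in the full machine. Its area at any level in $[0,t_0]$ is at most its average area over the levels in $(-a,0)$, plus $O(LwK^{-1/2})$. Its points at negative levels are errors. The claim follows on summing, since the errors have volume $o(a)$ and $\sum w\lesssim L$ by Lemma~\ref{pack}(b).

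Delete the chosen functions of both colours. Labels change only in their cells, so the new machine errs on volume $o(a)$ in $\{|\Psi|\le t_0\}$. In particular, both colours remain. From now on $C_i$ denotes the cell of $i$ in the new machine.

\medskip\noindent\emph{Step 2: ranks.}
Let $\mathcal B_0$ be the set of remaining black indices. Given $\mathcal B_r$, let $C_i^r$ be the cell of $i$ in the diagram of $\mathcal B_r$ alone, and let $E_i^r$ be its ellipsoid at scale $t_r$. Put
\[
\mathcal B_{r+1}=\{i\in\mathcal B_r:\mu_2(E_i^r)\ge t_{r+2}\}.
\]
Cells grow when functions are removed. By Lemma~\ref{pack}(a), therefore,
\begin{equation}
\label{invariant}
\mu_2(E_i^r)\gtrsim t_{r+1}\qquad\text{for all }i\in\mathcal B_r .
\end{equation}
If $\mathcal B_r$ is non-empty then $t_{r+1}\lesssim1$, so $t_r\le\frac12$ and $r\le R:=\lceil1/\beta\rceil$. The \emph{rank} of $i$ is the last $r$ with $i\in\mathcal B_r$. An index of rank $r$ is \emph{good} if $\lambda_2(E_i^r)\le t_1$. We claim that
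\begin{equation}
\label{bad}
\sum_{i\text{ not good}}\nu(C_i^0)=o(1).
\end{equation}

Let $i$ have rank $r$ and not be good. Both $\lambda_2$ and $\mu_2$ are then $\gtrsim t_1$ for $E_i^r$. Take $s\in(0,a)$, $s'\in(4a,5a)$ and $s''\in(-a,0)$. Apply Lemma~\ref{oneway}(a), with $t=t_0$, to $C_i^0\cap E_i^r$ from $s$ up to $s'$. Then apply its reverse to $C_i\cap E_i^r$ from $s'$ down to $s''$. This gives
\[
A_s(C_i^0)\le A_{s'}(C_i^0\setminus C_i)+A_{s''}(C_i)+O(LwK^{-1/2}).
\]
The first two terms on the right measure errors of the machine. Average over the three levels and sum over $i$, using Lemma~\ref{pack}(b) for each rank. This proves \eqref{bad}.

\medskip\noindent\emph{Step 3: inscribed polytopes.}
Let $i$ be good, of rank $r$. Apply Lemma~\ref{boxes} to $C_i^r\cap E_i^r$, with $t=t_r$, $T=t_{r+2}$ and $\tau=K^{-3}$. We obtain a polytope $P_i\subset C_i^r\cap E_i^r$ with $K^{O(1)}$ vertices, which omits volume $O(Lwt_r/K)$ of $C_i^r\cap\{|\Psi|\le t_r\}$. The exponent $O(1)$ depends only on $n$.

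Fix $r$ with $\mathcal B_r$ non-empty. Put $D_i=P_i$ for the good indices of rank $r$, and $D_i=C_i^r\cap E_i^r$ for the other members of $\mathcal B_r$. For $s\in(0,a)$, Lemma~\ref{oneway}(b), together with \eqref{invariant} and Lemma~\ref{pack}(b), gives
\[
A_{-t_r}(\Gamma)=\sum_{i\in\mathcal B_r}A_{-t_r}(C_i^r)\le\sum_{i\in\mathcal B_r}A_s(D_i)+O(L^2K^{-1/2}).
\]
By \eqref{conserve}, the left side equals $A_s(\Gamma)=\sum_iA_s(C_i^r)$. So the sets $C_i^r\setminus D_i$ have total area $o(1)$ at level $s$. Integrating over $s$,
\begin{equation}
\label{inner}
\sum_{i\text{ good, of rank }r}\nu(C_i^r\setminus P_i)=o(1).
\end{equation}

\medskip\noindent\emph{Step 4: choosing a pair of ranks.}
The \emph{type} of $X\in\mathcal T$ is the pair consisting of the ranks of the largest black function and the largest white function at $X$. Let $W(r,r')$ be the $\nu$-measure of the points of type $(r,r')$. Choose $(r,r')$ to maximise $10^{-r-r'}W(r,r')$, and write $W=W(r,r')$. Then
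\[
W\ge4c,\qquad\text{where }c=10^{-2R}(R+1)^{-2}/4 .
\]
The other types which are at most $(r,r')$ in both coordinates have total measure at most $((10/9)^2-1)W<W/4$.

Keep the polytopes of the good black indices of rank $r$ and the good white indices of rank $r'$. Those of one colour have disjoint interiors. Define $\Phi=\operatorname{sign}(\ell_i-\ell_j)$ on the intersection of a black $P_i$ with a white $P_j$, and $\Phi=0$ elsewhere.

By \eqref{bad}, \eqref{inner} and Step 1, $\Phi$ is the correct label at all points of type $(r,r')$, apart from a set of measure $o(1)$. At a point of a black $P_i$, the largest black function is either $\ell_i$ or one of rank less than $r$, and similarly for white. Thus $\Phi$ vanishes unless the type is at most $(r,r')$. It follows that
\begin{equation}
\label{corr}
\sum_k\sigma_k\int_{\mathcal T_k}\Phi\,d\nu\ge W-W/4-o(1)\ge2c .
\end{equation}

\medskip\noindent\emph{Step 5: sampling.}
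Triangulate the retained polytopes without new vertices. This gives at most $m_1=a^{-\gamma}K^{C}$ simplices, where $C$ depends only on $n$. Each simplex inherits a colour and a function. Increase $C$ if necessary so that $C\ge n$, and put
\[
\kappa=K^C(\sqrt a/\delta)^q .
\]
For small $\beta$ we have $t_1\le\delta^2$ and $\kappa\le1$, because $\alpha>2$. We also have
\begin{equation}
\label{few}
\kappa m_1\lesssim J\,K^{2C}a^{q/2-\gamma}\delta^p=o(J/L^2),
\end{equation}
because $\gamma<q/2+p/\alpha$.

Apply Lemma~\ref{thin} with $b=t_1$, and recall that $n\ge2q$. For a black simplex $\Delta$ and a white simplex $\Delta'$ we obtain
\begin{equation}
\label{degrees}
\nu(\Delta\cap\mathcal T_k)\le\frac\kappa J,\qquad
\nu(\Delta'\cap\mathcal T_k)\le\frac\kappa J,\qquad
\nu(\Delta\cap\Delta')\le\frac{\kappa^2}J .
\end{equation}
Select each simplex independently with probability $\kappa$. Let $M$ be the number selected, and put
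\[
Y_k=\frac J{\kappa^2}\sum_{\Delta,\Delta'\text{ selected}}\ \int_{\Delta\cap\Delta'\cap\mathcal T_k}\operatorname{sign}(\ell_\Delta-\ell_{\Delta'})\,d\nu .
\]
Use the normalised inner product $\langle\sigma,Y\rangle=J^{-1}\sum_k\sigma_kY_k$ and its norm. By \eqref{corr}, $\mathbb E\langle\sigma,Y\rangle\ge2c$.

For fixed $k$, the numbers $g_{\Delta\Delta'}=J\nu(\Delta\cap\Delta'\cap\mathcal T_k)$ sum to at most $1$. By \eqref{degrees}, their row and column sums are at most $\kappa$, and each is at most $\kappa^2$. Sorting pairs of terms by the simplices they share,
\[
\mathbb EY_k^2\le\Big(\sum g\Big)^2
+\frac1\kappa\sum_\Delta\Big(\sum_{\Delta'}g\Big)^2
+\frac1\kappa\sum_{\Delta'}\Big(\sum_\Delta g\Big)^2
+\frac1{\kappa^2}\sum g^2\le4 .
\]
Since also $\mathbb EM\le\kappa m_1$, some outcome satisfies
\[
\langle\sigma,Y\rangle\ge c+\frac c8\|Y\|^2+\frac c2\,\frac M{\kappa m_1}.
\]
The left side is at most $\|Y\|$. For this outcome, therefore, by \eqref{few},
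\begin{equation}
\label{outcome}
\langle\sigma,Y\rangle\ge c,\qquad\|Y\|\le8/c,\qquad M\le4\kappa m_1/c^2\le J/L^2 .
\end{equation}

\medskip\noindent\emph{Step 6: counting.}
For a class of sets of bounded VC dimension, any probability measure can be approximated uniformly to within $\tau$ by an empirical measure on $\tau^{-O(1)}$ points \citep{Vapnik}. Apply this to intersections of $2n+7$ half-spaces and to the uniform measure on each $\mathcal T_k$, with $\tau=a\kappa^2/J^2$. We obtain $a^{-O(1)}$ test points, chosen independently of $\sigma$. Replacing the integrals in $Y$ by the corresponding sums gives a vector $\tilde Y$ with $|\tilde Y_k-Y_k|\le2a$.

Describe each selected simplex by its colour, the coefficients of its $n+3$ facet inequalities, and the coefficients of its function. There are $O(M)$ real parameters. Given the colours, $\tilde Y$ is determined by the signs, at the test points, of the facet functions and of the differences $\ell_\Delta-\ell_{\Delta'}$. These values are $a^{-O(1)}$ linear functions of the parameters.

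Any $l$ linear functions of $k$ variables have at most $(2l+1)^k$ sign patterns. So $\tilde Y$ belongs to a fixed list of $\exp(O(J/L))$ vectors, independent of $\sigma$. By \eqref{outcome}, every easy $\sigma$ has inner product at least $c/2$ with a listed vector of norm at most $9/c$. By Hoeffding's inequality, each such vector serves a proportion at most $\exp(-c^4J/648)$ of all $\sigma$. Since $c$ is fixed and $J,L\to\infty$, the lemma follows.
\end{proof}

\subsection*{All scales}

For $a_k=2^{-k}$, let $f_k$ be a function $f_\sigma$ which requires the largest machine to reach error $a_k/\log(1/a_k)$ in $\Pi$. Lemma~\ref{scale} holds for every $\gamma<q/2+p/\alpha$, so the size required is at least $a_k^{-q/2-p/\alpha+o(1)}$.

Put $x_k=(1/k,0,\dots,0)$ and $r_k=k^{-2}$, and let $S$ be the graph of
\[
h(x)=Q(x)+\sum_{k\ge k_0}r_k^2\,f_k\big((x-x_k)/r_k\big).
\]
The cubes $x_k+r_k[0,1/n]^n$ are disjoint. The $k$th summand has $C^\alpha$ norm $O(r_k^{2-\alpha}k^{-6})=O(k^{-2})$. For large $k_0$, therefore, $S$ is a $C^\alpha$ boundary of signature $(p,q)$.

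The affine map
\[
(x,z)\mapsto\big(x_k+r_kx,\ Q(x_k)+r_k\nabla Q(x_k)\cdot x+r_k^2z\big)
\]
takes $\Pi$ into $\Omega$, and takes the graph of $Q+f_k$ in $\Pi$ to the corresponding part of $S$. It preserves the class of linear machines and multiplies volumes by $r_k^{n+2}$.

Given $\varepsilon$, take the largest $k$ with $\varepsilon\le r_k^{n+2}a_k/\log(1/a_k)$. Then $a_k=\varepsilon^{1-o(1)}$, and a machine with error $\varepsilon$ for $S$ pulls back to one with error at most $a_k/\log(1/a_k)$ for $Q+f_k$. This proves the proposition. \qed

\section{Proof of Proposition \ref{upper}}
\label{appC}

Choose cubes $\Omega\subset\Omega_1\subset\Omega_2$, each in the interior of the next, such that the hypotheses on $\phi$ hold in $\Omega_2$. From now on $S$ means $S\cap\Omega_2$.

At each $o\in S\cap\Omega_1$ take orthonormal coordinates $(x,z)$ centred at $o$, with the $z$-axis normal to $S$ and pointing to the black side. Near $o$ the surface is a graph $z=h(x)$, with $h(0)=0$ and $\nabla h(0)=0$. By compactness, the size of this neighbourhood, the $C^\alpha$ norm of $h$ and the inverse of its Hessian are controlled uniformly in $o$.

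Put $\delta=\varepsilon^{1/\alpha}$, so that $\delta^4\le\varepsilon=o(\delta^2)$.

\begin{lemma}
\label{local}
There are sets $\mathcal F$ and $\mathcal G$, each of $O((\delta/\sqrt\varepsilon)^p)$ affine functions, such that
\[
h(x)=\max_{\ell\in\mathcal F}\ell(x)-\max_{\ell\in\mathcal G}\ell(x)+O(\varepsilon)\qquad\text{for }|x|\le3\delta .
\]
Each of these functions has gradient $O(\delta)$ and constant term $O(\delta^2)$.
\end{lemma}

\begin{proof}
After a linear change of variables with bounded distortion, Taylor's theorem gives
\[
h=\big(|u|^2+P_1(u,v)\big)-\big(|v|^2+P_2(u,v)\big)+O(\varepsilon).
\]
Here $u$ and $v$ have dimensions $p$ and $q$ in some order. The cubic form $P_1$ has degree at most one in $v$, and the cubic form $P_2$ has degree at most one in $u$. Both are taken to be zero if $\alpha\le3$.

Let $u_0$ run through a $\sqrt\varepsilon$-net of the relevant ball of radius $O(\delta)$. Let $\mathcal F$ consist of the functions
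\[
\ell(u,v)=2u_0\cdot u-|u_0|^2+P_1(u_0,v),
\]
which are affine and have coefficients of the stated sizes. We have
\[
|u|^2+P_1(u,v)-\ell(u,v)=|u-u_0|^2+O(\delta^2|u-u_0|).
\]
This is at least $-O(\delta^4)$ for every $u_0$, and at most $O(\varepsilon)$ for the nearest $u_0$. So $\max_{\mathcal F}\ell=|u|^2+P_1+O(\varepsilon)$. Construct $\mathcal G$ in the same way from $|v|^2+P_2$.
\end{proof}

\noindent\emph{The clusters.}
Let $o$ run through a $\delta$-net of $S\cap\Omega_1$ with $O(\delta^{-n})$ points. Let $\rho>0$ be a small constant, to be chosen below. For each function $\ell(x)=e\cdot x+c$ supplied by Lemma~\ref{local} at $o$, place a prototype at
\[
b=\big(2\rho e,\ \pm(\rho+\zeta)\big),\qquad\zeta=-2c-2\rho|e|^2=O(\delta^2).
\]
Use the upper sign and the black label for $\mathcal G$, and the lower sign and the white label for $\mathcal F$. These prototypes form the \emph{cluster} of $o$. For small $\rho$, and then small $\varepsilon$, each lies on its correct side of $S$. Their total number is
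\[
O\big(\delta^{-n}(\delta/\sqrt\varepsilon)^p\big)=O(\varepsilon^{-p/2-q/\alpha}).
\]
Expanding squares, for any point $y=(x,z)$,
\begin{equation}
\label{dist}
|y-b|^2=\rho^2+|y-o|^2\mp2\rho z-4\rho\,\ell(x)+\zeta^2\mp2\zeta z .
\end{equation}

\noindent\emph{Points near the boundary.}
Let $y$ be within $\delta^2$ of $S\cap\Omega_1$. Taylor's theorem for $\phi$ shows that $|z|\lesssim|y-o|^2+\delta^2$ in the coordinates of every net point $o$. The last four terms of \eqref{dist} are therefore
\[
O\big((\rho+\delta^2)(|y-o|^2+\delta^2)\big),
\]
with a constant independent of $\rho$. Choose $\rho$ so that their sum is at most $(|y-o|^2+\delta^2)/4$ in absolute value for all small $\varepsilon$.

Some net point has $|y-o|\le2\delta$, and its prototypes are at squared distance less than $\rho^2+6\delta^2$ from $y$. If $|y-o|>3\delta$, the squared distance is greater than $\rho^2+6\delta^2$. So any nearest prototype belongs to a cluster with $|y-o|\le3\delta$.

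For such a cluster $z=O(\delta^2)$. By \eqref{dist} and Lemma~\ref{local}, the squared distance to its white prototypes minus the squared distance to its black prototypes is
\[
4\rho\Big(z-\max_{\mathcal F}\ell(x)+\max_{\mathcal G}\ell(x)\Big)+O(\delta^4)=4\rho\,(z-h(x))+O(\varepsilon).
\]
Hence there is a constant $C_1$ such that, if $y$ is also at distance at least $C_1\varepsilon$ from $S$, all its nearest prototypes have the correct label.

\medskip\noindent\emph{The remaining points.}
Add a $\rho$-net of the set of points of $\Omega_1$ at distance at least $3\rho$ from $S$, with their correct labels. This takes $O(1)$ prototypes, none of which is nearest to a point considered above. We may assume that $10\rho$ is less than the distance from $\Omega$ to the complement of $\Omega_1$. Every point of $\Omega$ now has a prototype within $5\rho$.

Suppose that $y\in\Omega$ is at distance more than $C_1\varepsilon$ from $S$ and has a nearest prototype $b$ of the wrong label. The segment from $y$ to $b$ crosses $S$. Let $y'$ be its first point at distance $C_1\varepsilon$ from $S$. Then $y'$ is on the same side as $y$, and is within $\delta^2$ of $S\cap\Omega_1$. Since Voronoi cells are convex, $b$ is a nearest prototype of $y'$. This contradicts the previous step.

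Replacing $\varepsilon$ by a constant multiple gives the first assertion of the proposition. The second follows because the $\varepsilon$-neighbourhood of $S$ meets $\Omega$ in volume $O(\varepsilon)$. \qed

\end{document}
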